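# THE PRICE OF A MONOTONE PIECE IN REGRESSION UNDER QUALITATIVE SMOOTHNESS

Claude

*Autonomous unpublished manuscript*

Mammen (1991) showed that a regression function whose $(m-1)$st derivative has bounded range and at most $k$ monotone pieces can be estimated in $L_2$ at the classical rate $n^{-m/(2m+1)}$. We determine how far this extends, for equidistant design and fixed $m$ and $k$. For Gaussian errors we find the exact order of the minimax risk in every $L_p$ norm on an interior interval, with the range bound placed on any one derivative of order $0,\dots,m-1$. If only the function is bounded, each piece up to the $m$th costs one derivative: the classical rate holds for $p<(2m+1)/\min(k,m)$ and fails above this value. Least squares without any range bound keeps the classical $L_2$ rate at bounded functions for independent errors of bounded variance, provided $k\le m$. If $k>m$ and the errors are i.i.d., it does so if and only if their tails are $O(t^{-4m-2})$.

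## 1. Introduction

Suppose that we observe

$$Y_i=\mu(x_i)+\varepsilon_i,\qquad x_i=i/n,\quad i=1,\dots,n,\tag{1.1}$$

with independent centered errors. For integers $m,k\ge1$ and $0\le d\le m-1$, put

$$\begin{aligned}\mathscr H^d_{m,k,D}=\{\mu\in C^{m-1}[0,1]:\ &\mu^{(m-1)}\text{ has at most }k\text{ monotone pieces},\\ &\max\mu^{(d)}-\min\mu^{(d)}\le D\}.\end{aligned}\tag{1.2}$$

For $d=m-1$ this is, up to closure, the class of Mammen (1991). For $d=0$ the smoothness assumption is purely qualitative. The choices $(m,k)=(1,1)$, $(1,2)$, $(2,1)$, $(2,2)$ and $(2,3)$ cover monotone, unimodal, convex, S-shaped and bell-shaped functions.

Mammen's Theorem 2 gives the least squares estimator the rate $n^{-m/(2m+1)}$ in the empirical $L_2$ norm, for $d=m-1$ and sub-Gaussian errors. A fixed $k$ affects only the constant, and the proof uses the shape only to bound the total variation of $\mu^{(m-1)}$. One may try to improve this theorem in three ways:

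- by using a stronger norm;
- by removing the bound on the derivative, as Mammen does in his simulations;
- by weakening the tail condition, whose necessity he doubts.

We find the limits of these improvements, and they depend on the exact value of $k$.

The reason is an interior estimate. If $k\le m$, a bounded function with $k$ pieces has a derivative of order $m-k$ of locally bounded variation, and in general no higher one. This derivative is controlled by finitely many local averages of the function. If $k>m$, the function can be an arbitrarily narrow spike.

Our main result gives the minimax $L_p$ rate on an interior interval, with its exact logarithmic factor, for Gaussian errors and all fixed $m,k,d,p$. For example, bounded convex and bounded convex/concave functions both have the $L_2$ rate $n^{-2/5}$, but their $L_4$ rates are $n^{-2/5}$ and $n^{-1/4}$. We also show that the number of moments needed by least squares with $D=\infty$ jumps from $2$ to (weakly) $4m+2$ when $k$ passes from $m$ to $m+1$.

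For Sobolev and Besov balls, the dependence of the rate on $p$ is classical [Nemirovskii, Polyak and Tsybakov (1985), Donoho, Johnstone, Kerkyacharian and Picard (1995), Lepski, Mammen and Spokoiny (1997)]. If $m\ge2$ and $\mu^{(m-1)}$ has bounded variation, the rate changes at $p=2m+1$ and equals $(\log n/n)^{(m-1+1/p)/(2m-1)}$ beyond it. We shall see that Mammen's class is strictly easier than this ball for $p\ge 2m+1$ exactly when $k\le m$. For monotone functions, $L_p$ risks were studied by Zhang (2002). For S-shaped functions, Feng, Chen, Han, Carroll and Samworth (2022) obtained the $L_2$ rate of least squares under sub-Gaussian errors. We know of no published result in which the number of pieces changes the exponent of the minimax rate.

Finite variance suffices for isotonic least squares [Zhang (2002)]. Convex least squares with few moments is treated, up to logarithmic factors, by Han and Wellner (2018) and Kuchibhotla and Patra (2022). That unimodal least squares lacks this robustness was observed by Han and Wellner (2018) and, for heteroscedastic errors, by Baraud (2026). Our result locates the boundary for every $m$. In particular, it puts the nonconvex class of S-shaped functions on the robust side. Shen, Han and Han (2020) found that the possibility of forming a spike likewise separates $\log\log n$ from $\log n$ risks for splines with few free knots.

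Section 2 states the interior estimate and builds an estimator on it. Section 3 contains the asymptotic results. The remaining sections give the proofs.

## 2. Local form of the functions. An estimator

Write $\theta_i=\mu(x_i)$ and $\Delta\theta_i=\theta_{i+1}-\theta_i$. Let $S(\theta)$ be the set of $i$ such that $\Delta^m\theta_i\ne0$ and the next nonzero term of $\Delta^m\theta$ has the opposite sign. Define the closed sets

$$\Theta_{m,k}=\{\theta\in\mathbb R^n:\#S(\theta)\le k-1\},$$

$$\Theta^d_{m,k,D}=\{\theta\in\Theta_{m,k}:\max\Delta^d\theta-\min\Delta^d\theta\le Dn^{-d}\}.$$

These correspond to the divided difference model in Mammen's Section 2.

If $\mu\in\mathscr H^d_{m,k,D}$, then $\theta\in\Theta^d_{m,k,D}$. Indeed, $n^d\Delta^d\theta_i$ is an average of $\mu^{(d)}$. Also $\Delta^m\theta_i=n^{1-m}\int B(nx-i)\,d\mu^{(m-1)}(x)$, where $B$ is the cardinal B-spline of order $m$. This kernel is totally positive and hence does not increase the number of sign changes [Karlin (1968), Chapters 5 and 10].

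We prove upper bounds on $\Theta^d_{m,k,D}$ and lower bounds on $\mathscr H^d_{m,k,D}$. The results therefore also cover pointwise limits of the functions (1.2), such as splines. Note that a concave kink between two convex pieces counts as a piece. This agrees with Mammen's abstract and simulations, although a literal reading of his formula (1.2) would not count it.

A *block* is a set $J=\{jh+1,\dots,(j+1)h\}$ whose length $|J|=h$ is a power of two. Its *parent* is the block of length $2h$ containing it. Its *enlargement* $J^*$ consists of the integers within distance $(m+2)h$ of $J$. Let $\mathscr P$ be the space of polynomials of degree less than $m$.

Fix a $C^\infty$ function $\phi\ge0$ that equals $1$ on $[-1,1]$ and vanishes outside $(-2,2)$. For $h\ge2$ and $J^*\subset[1,n]$, put $u_i=(i-\min J)/h$ and

$$z_J(\theta)=\max_{0\le j<m}\Big|h^{m-1}\sum_i\phi(u_i)\,u_i^j\,\Delta^m\theta_i\Big|,\qquad b_J(\theta)=\min_{P\in\mathscr P}\max_{J^*}|\theta-P|.$$

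By summation by parts, each linear form in $z_J$ has coefficients of size $O(1/h)$, supported in $J^*$. Thus $z_J$ is a seminorm that vanishes on $\mathscr P$, and

$$z_J(\theta)\le Ch^{-1}\sum_{i\in J^*}|\theta_i|,\qquad z_J(\theta)\le Cb_J(\theta).\tag{2.1}$$

The first theorem is a converse.

**THEOREM 1.** *Let $J$ be a block of length $h\ge2$ with $J^*\subset[1,n]$. Suppose that $r=\#(S(\theta)\cap J^*)\le m-1$. Then there is a $P\in\mathscr P$ such that*

$$\sum_{i\in J}|\Delta^\nu(\theta-P)_i|\le Ch^{1-\nu}z_J(\theta)\qquad\text{for }0\le\nu\le m-r,$$

*where $C$ depends only on $m$ and $\phi$.*

We call $J$ *regular* for $\theta$ if $r\le m-1$. For a regular block, the cases $\nu=0,1$ give

$$\max_J|\theta-P|+\sum_{i\in J}|\Delta(\theta-P)_i|\le Cz_J(\theta).\tag{2.2}$$

Singletons are regular by convention, with $z_J=b_J=0$. If $\theta\in\Theta_{m,k}$ and $k\le m$, every block is regular. For any fixed $k$, the number of irregular blocks of each length is bounded.

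By (2.2), the bias of a polynomial fit on a regular block is bounded by a quantity that can be estimated with error $O_P(h^{-1/2})$. For monotone and convex functions, this use of a shape restriction goes back to Dümbgen (2003), Cai, Low and Xia (2013) and Cai and Low (2015). We combine it with a test in the manner of Lepski (1990), which guards against irregular blocks.

Scale the errors to have variance one. Let $I_n$ be the set of integers in $[n/4,3n/4]$, and let $\bar h$ be the largest power of two not exceeding $n/(16(m+3))$. Let $\mathscr B$ consist of the blocks of length $\bar h$ that meet $I_n$, together with all their subblocks. Their enlargements lie in $[n/8,7n/8]$. Write $\Pi_J$ for least squares projection onto $\mathscr P$ on $J$, and put $\tau=\sqrt{\log n}$. For each $i\in I_n$ proceed as follows.

STEP 1. Call a block $J\in\mathscr B$ containing $i$ *admissible* if, for every block $J'$ with $i\in J'\subset J$,

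$$z_{J'}(Y)+|(\Pi_JY)_i-(\Pi_{J'}Y)_i|\le A\tau|J'|^{-1/2}.\tag{2.3}$$

Here $A$ is a large constant depending only on $m$ and $\phi$. The block $\{i\}$ is always admissible.

STEP 2. Choose an admissible block $\hat J$ that minimizes $U_J=z_J(Y)+|J|^{-1/2}$.

STEP 3. Put $\tilde\theta_i=(\Pi_{\hat J}Y)_i$.

## 3. Asymptotic results

Put $\|g\|_{n,p}=(n^{-1}\sum_{i\in I_n}|g_i|^p)^{1/p}$, with the maximum over $I_n$ if $p=\infty$. Define

$$s=\max(d,m-k),\qquad \ell=m-s,\qquad p^*=\frac{2m+1}{\ell}.\tag{3.1}$$

Note that $p^*>2$. Set

$$\rho_{n,p}=\begin{cases}n^{-m/(2m+1)},&p<p^*,\\ n^{-m/(2m+1)}(\log n)^{(\ell-1)/(2m+1)},&p=p^*,\\ n^{-(s+1/p)/(2s+1)},&p>p^*.\end{cases}\tag{3.2}$$

The two exponents of $n$ agree at $p=p^*$.

**THEOREM 2.** *Assume (1.1) with standard normal errors. Fix $m$, $k$, $d$, $0<D<\infty$ and $1\le p\le\infty$. Then, with the infimum taken over all estimators,*

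$$\inf_{\bar\theta}\sup_{\mu\in\mathscr H^d_{m,k,D}}E\|\bar\theta-\theta\|_{n,p}\asymp\begin{cases}\rho_{n,p},&\text{if }k\le m\text{ or }p<p^*,\\[2pt] (\log n/n)^{(s+1/p)/(2s+1)},&\text{if }k>m\text{ and }p\ge p^*.\end{cases}$$

*The same holds for $\Theta^d_{m,k,D}$. The estimator $\tilde\theta$, which does not depend on $k$, $d$, $D$ or $p$, attains all these rates.*

TABLE 1. *Minimax rates for $m=3$ and $d=0$. For $p<p^*$ the rate is $n^{-3/7}$.*

| $k$ | $p^*$ | $p=p^*$ | $p=4$ | $p=\infty$ |
|---|---|---|---|---|
| $1$ | $7$ | $n^{-3/7}$ | $n^{-3/7}$ | $n^{-2/5}$ |
| $2$ | $7/2$ | $n^{-3/7}(\log n)^{1/7}$ | $n^{-5/12}$ | $n^{-1/3}$ |
| $3$ | $7/3$ | $n^{-3/7}(\log n)^{2/7}$ | $n^{-1/4}$ | $1$ |
| $\ge4$ | $7/3$ | $n^{-3/7}(\log n)^{3/7}$ | $(\log n/n)^{1/4}$ | $1$ |

REMARK A. For Mammen's class, $\ell=1$. The classical rate then extends exactly to $p\le2m+1$ if $k\le m$, and to $p<2m+1$ if $k>m$. For $k\le m$, even the sup norm rate contains no logarithm.

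REMARK B. For $k\le m$, a bound on a derivative of order $d\le m-k$ does not improve any of the rates. The shape already supplies such a bound in the interior. It cannot do so at the endpoints, where even a bounded convex function may jump.

We now return to least squares and to the norm $\|g\|_n^2=n^{-1}\sum_{i=1}^ng_i^2$ on the whole design. Let $\hat\theta$ be any random vector with

$$\hat\theta\in\Theta_{m,k},\qquad \|Y-\hat\theta\|_n\le\|Y-\theta\|_n.\tag{3.3}$$

This covers least squares over every closed subset of $\Theta_{m,k}$ containing $\theta$. In particular it covers Mammen's estimator and its divided difference version, for finite or infinite $D$. We use the condition

$$\sup_i\sup_{t>0}\,t^{4m+2}P(|\varepsilon_i|>t)\le K<\infty.\tag{3.4}$$

**THEOREM 3.** *Assume (1.1), and fix $m$, $k$, $d$ and $D<\infty$.*

(i) *If $k\le m$ and the error variances are uniformly bounded, then every $\hat\theta$ with (3.3) satisfies*

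$$E\|\hat\theta-\theta\|_n^2=O(n^{-2m/(2m+1)})\quad\text{uniformly in }\theta\in\Theta^d_{m,k,D}.$$

(ii) *If $k>m$, the same conclusion holds under (3.4).*

(iii) *Let $k>m$ and $\mu=0$, and let the errors be i.i.d. with a fixed law. Let $\hat\theta$ be a least squares estimator over $\Theta_{m,k}$, or over the closure of the vectors given by $\mathscr H^d_{m,k,\infty}$. If $\|\hat\theta\|_n=O_P(n^{-m/(2m+1)})$, then (3.4) holds.*

Thus for $k\le m$ both the tail condition and the bound $D$ can be dropped at once, and for $k>m$ they cannot. The convex/concave estimator in Mammen's simulations needs only finite variance, whereas allowing a second inflection point requires a weak tenth moment.

Unlike Mammen's Theorem 2, our theorems do not treat arbitrary designs or growing $k$. We also leave open whether least squares attains the rates of Theorem 2 for $p>2$.

In the proofs $n$ is large. The positive constants $c,C$ depend only on $m,k,D,p,\phi$ and the constants in the error assumptions. We use the equivalence of norms on $\mathscr P$ in the form

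$$\max_J|P|\le \frac{C}{|J|}\sum_J|P|,\qquad \max_J|\Delta^lP|\le \frac{C}{|J|^{l}}\max_J|P|,\tag{3.5}$$

the second inequality for $|J|\ge m$. The first implies that the entries of $\Pi_J$ are $O(1/|J|)$.

## 4. Proof of Theorem 1

Let $t_1,\dots,t_r$ be the points of $S(\theta)\cap J^*$. Put $Q(j)=\prod_l(j-t_l)$ and $\alpha_j=\phi(u_j)\Delta^m\theta_j$. The nonzero numbers $Q(j)\alpha_j$ all have the same sign.

We first show that if $|\Delta^lf|\le h^{-l}$ on $J^*$ for $0\le l\le r$, then

$$\Big|\sum_jf_j\alpha_j\Big|\le Ch^{1-m}z_J(\theta).\tag{4.1}$$

A divided difference at distinct integers is a convex combination of divided differences of the same order at consecutive integers in their range [see de Boor (2005)]. Hence all divided differences of $f$ of order $l\le r$ on $J^*$ are bounded by $h^{-l}$.

Let $L$ be the polynomial of degree less than $r$ that interpolates $f$ at $t_1,\dots,t_r$, with $L=0$ if $r=0$. Newton's formula gives $|f-L|\le h^{-r}|Q|$ on $J^*$. It also shows that $L$, like $h^{-r}Q$, is a polynomial in $u_j$ of degree less than $m$ with bounded coefficients. Therefore

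$$\Big|\sum f_j\alpha_j\Big|\le\Big|\sum L(j)\alpha_j\Big|+h^{-r}\Big|\sum Q(j)\alpha_j\Big|\le Ch^{1-m}z_J(\theta),$$

which is (4.1).

Define sequences on $\mathbb Z$ by $G_0=\mathbf 1_{\{0\}}$ and $G_l(v)=\sum_{w<v}G_{l-1}(w)$. Then $\Delta G_l=G_{l-1}$ and $0\le G_l(v)\le(1+|v|)^{l-1}$ for $l\ge1$. Put $g_i=\sum_jG_m(i-j)\alpha_j$. On $J$ we have $\Delta^mg=\alpha=\Delta^m\theta$. So $\theta-g$ agrees with some $P\in\mathscr P$ on $J$ and on the $m$ following indices.

For suitable signs $\eta_i$,

$$\sum_{i\in J}|\Delta^\nu g_i|=\sum_jf_j\alpha_j,\qquad\text{where } f_j=\sum_{i\in J}\eta_iG_{m-\nu}(i-j).$$

For $l\le r\le m-\nu$ and $j\in J^*$,

$$|\Delta^lf_j|\le\sum_{i\in J}G_{m-\nu-l}(i-j-l)\le Ch^{m-\nu-l}.$$

Applying (4.1) to $f/(Ch^{m-\nu})$ proves the theorem. □

## 5. Proof of Theorem 2

The upper bound rests on three lemmas. For an interval $W$ of indices, write $V_l(\theta;W)=\sum|\Delta^l\theta_i|$, where the sum runs over the differences that involve only indices in $W$.

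**LEMMA 1.** *If $\theta\in\Theta^d_{m,k,D}$ and $s$ is given by (3.1), then*

$$V_{d+1}(\theta;[1,n])\le Cn^{-d},\qquad V_{s+1}(\theta;[n/8,7n/8])\le Cn^{-s}.$$

PROOF OF LEMMA 1. A sequence has at most one more sign change than its first difference. So $\Delta^d\theta$ has at most $k+m$ monotone pieces, each of variation at most $Dn^{-d}$. This proves the first bound, and also the second if $s=d$.

Let $s=m-k>d$. After subtracting a polynomial of degree at most $d$, we may assume that $\max|\theta_i|\le D$. Cover $[n/8,7n/8]$ by a bounded number of blocks $J$ of length $\bar h$. For each of them $J^*\subset[1,n]$ and $z_J(\theta)\le C$. Since $r\le k-1$, Theorem 1 applies with $\nu=s+1$. Its polynomial $P$ is bounded on $J$ by (2.2). Hence $\sum_J|\Delta^{s+1}P|\le Cn^{-s}$ by (3.5), and the second bound follows. □

Call a block *rough* if $b_J(\theta)>|J|^{-1/2}$.

**LEMMA 2.** *Let $s$ be any integer with $0\le s<m$. Put $\ell=m-s$ and $p^*=(2m+1)/\ell$, and define $\rho_{n,p}$ by (3.2). Suppose that $\theta\in\Theta_{m,k}$ and $V_{s+1}(\theta;W)\le Cn^{-s}$. Then*

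$$b_J(\theta)\le C(|J|/n)^s\quad\text{whenever }J^*\subset W.\tag{5.1}$$

*Moreover, for $2\le p<\infty$,*

$$\sum_{J\text{ rough},\ J^*\subset W}|J|^{1-p/2}\le Cn\rho_{n,p}^p.\tag{5.2}$$

PROOF OF LEMMA 2. The discrete Taylor formula gives

$$b_J(\theta)\le C|J|^{l-1}V_l(\theta;J^*),\qquad 1\le l\le m.\tag{5.3}$$

The case $l=s+1$ yields (5.1). Hence rough blocks have length at least $ch_0$, where $h_0=n^{2s/(2s+1)}$.

Write $W=[i_1,i_2]$. Let $S'$ consist of $i_1$, $i_2-m$ and the points of $S(\theta)$ between them. For $i_1\le i\le i_2-m$ put

$$v_i=n^s\operatorname{dist}(i,S')^{\ell-1}|\Delta^m\theta_i|,$$

with $0^0=1$, and put $v_i=0$ otherwise. We claim that

$$\sum_iv_i\le C.\tag{5.4}$$

For $\ell=1$ this is the hypothesis. For $\ell\ge2$, take neighboring points $t<t'$ of $S'$ and put

$$\lambda(x)=\big[(x-t)(t'-x)/(t'-t)\big]_+^{\ell-1}.$$

The derivative $\lambda^{(\ell-2)}$ is Lipschitz with a constant depending only on $\ell$, so $|\Delta^{\ell-1}\lambda|\le C$. Since $\Delta^m\theta$ does not change sign on $(t,t')$, summation by parts gives

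$$\sum_i\lambda(i)|\Delta^m\theta_i|=\Big|\sum_i\lambda(i)\Delta^{\ell-1}(\Delta^{s+1}\theta)_i\Big|\le CV_{s+1}(\theta;W).$$

On $[t,t']$ we have $\lambda(i)\ge(\operatorname{dist}(i,S')/2)^{\ell-1}$. There are at most $k$ such intervals, so (5.4) follows.

Consider a rough block of length $h$ with $\operatorname{dist}(J^*,S')\ge jh$, where $j\ge1$. By (5.3) with $l=m$,

$$\sum_{i\in J^*}v_i\ge cj^{\ell-1}(h_0/h)^{s+1/2}.$$

Now take any $N$ rough blocks of length $h$, and let $M$ be the sum of $v_i$ over the union of their enlargements. At most $Cj$ blocks of length $h$ have $\operatorname{dist}(J^*,S')<jh$. So if $N$ exceeds a constant, at least half of our blocks satisfy the last display with $j\ge cN$. Enlargements of equal length have bounded overlap, and thus $M\ge cN^\ell(h_0/h)^{s+1/2}$. Since $(s+1/2)/\ell=p^*/2-1$, in all cases

$$N\le C+CM^{1/\ell}(h/h_0)^{p^*/2-1}.\tag{5.5}$$

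By (5.4), the number of rough blocks of length $h\ge ch_0$ is therefore at most

$$C\min\{(h/h_0)^{p^*/2-1},\ n/h\}.$$

The two terms are equal at $h_1=n^{2m/(2m+1)}$. Summing geometric series bounds the left side of (5.2) by $Cnh_1^{-p/2}$ if $p<p^*$, and by $Ch_0^{1-p/2}$ if $p>p^*$. These are the asserted bounds.

For $p=p^*$ we must avoid counting the same mass at different scales. Go through the rough blocks in order of increasing length. Keep a block if its enlargement is disjoint from those of the blocks already kept. For every rough $J$ there is then a kept $J'$ with $|J'|\le|J|$ and $J^*\cap J'^*\ne\emptyset$. Each $J'$ is related in this way to at most $C$ blocks of each length. As $p>2$, the sum in (5.2) is at most $C$ times the sum over the kept blocks.

Let $M_h$ be the mass $M$ for the kept blocks of length $h$. By disjointness, $\sum_hM_h\le C$. By (5.5) and Hölder's inequality, the sum over the kept blocks is at most

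$$Ch_0^{1-p/2}\Big(1+\sum_hM_h^{1/\ell}\Big)\le Ch_0^{1-p/2}(\log n)^{1-1/\ell}=Cn\rho_{n,p}^p.\qquad\square$$

From now on $\theta\in\Theta^d_{m,k,D}$ and $s$ is given by (3.1). For $J\in\mathscr B$ put $\xi_J=z_J(\varepsilon)+\max_J|\Pi_J\varepsilon|$. The $m$ forms in $z_J(\varepsilon)$ have variance $O(1/|J|)$. By (3.5), $|J|\max_J|\Pi_J\varepsilon|^2$ is at most a constant times a $\chi^2$ variable with at most $m$ degrees of freedom. Hence

$$P(\xi_J>t|J|^{-1/2})\le Ce^{-ct^2}.\tag{5.6}$$

For a constant $A_0$ depending only on $m$ and $\phi$, the event

$$\Omega=\{\xi_J\le A_0\tau|J|^{-1/2}\text{ for all }J\in\mathscr B\}$$

therefore has probability at least $1-n^{-2}$.

The projection $\Pi_J$ reproduces $\mathscr P$ and is bounded in the maximum norm. Together with (2.2), this gives

$$\max_J|\Pi_JY-\theta|\le Cb_J(\theta)+\xi_J\qquad\text{for all }J\in\mathscr B,\tag{5.7}$$

$$\max_J|\Pi_JY-\theta|\le C\big(z_J(Y)+\xi_J\big)\qquad\text{for regular }J\in\mathscr B.\tag{5.8}$$

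Let $h_2$ be a power of two with $h_2\asymp(n^{2s}\log n)^{1/(2s+1)}$, so that $(h_2/n)^s\asymp\tau h_2^{-1/2}$. Put $e_i=0$ if $k\le m$. If $k>m$, put

$$e_i=\tau\max\{\operatorname{dist}(i,S(\theta)),\,h_2\}^{-1/2},$$

where the distance to the empty set is infinite.

**LEMMA 3.** *For every $J\in\mathscr B$ that is not rough, there is a random variable $X_J\ge0$ such that $EX_J^q\le C_q|J|^{-q/2}$ for all $1\le q<\infty$ and, on $\Omega$,*

$$|\tilde\theta_i-\theta_i|\le C(X_J+e_i)\qquad\text{for all }i\in J\cap I_n.$$

PROOF OF LEMMA 3. Put $h=|J|$ and

$$X_J=U_J+\max\{\xi_{J'}:J'\in\mathscr B,\ J'\cap J\ne\emptyset,\ |J'|^{-1/2}\le U_J\}.$$

By (2.1), $U_J\le Ch^{-1/2}+\xi_J$. Thus $P(U_J>th^{-1/2})\le Ce^{-ct^2}$ for $t\ge1$. If $U_J\le th^{-1/2}$, the maximum involves only blocks of length at least $h/t^2$. At most $2t^2$ of these lie in $J$, and there is at most one of each length $2^jh$, $j\ge1$. By (5.6),

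$$P(X_J>2t^2h^{-1/2})\le Ct^2e^{-ct^2}+C\sum_{j\ge1}e^{-c2^jt^4}.$$

This proves the moment bound.

Now work on $\Omega$ and fix $i\in J\cap I_n$. For $J'\subset J$ we have $b_{J'}(\theta)\le b_J(\theta)\le|J'|^{-1/2}$. By (2.1) and (5.7), $J$ is therefore admissible if $A$ is large enough. Hence $U_{\hat J}\le U_J$, and so $z_{\hat J}(Y)+\xi_{\hat J}\le X_J$. If $\hat J$ is regular, (5.8) finishes the proof.

Suppose that $\hat J$ is irregular, so that $k>m$. We give two bounds for the error.

First, if $|\hat J|\le h_2$, then (5.1) and (5.7) bound the error by $C\tau h_2^{-1/2}+X_J$. If $|\hat J|>h_2$, let $J'$ be the block of length $h_2$ containing $i$. Then (2.3), together with (5.1) and (5.7) for $J'$, bounds the error by $C\tau h_2^{-1/2}$.

Second, let $J'$ be the largest regular block with $i\in J'\subset\hat J$. Its parent is irregular, so $\operatorname{dist}(i,S(\theta))\le C|J'|$. By (2.3) and (5.8) for $J'$, the error is at most $C\tau|J'|^{-1/2}$.

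The smaller of the two bounds is at most $C(X_J+e_i)$. □

*The upper bound.* Let $\mathscr J$ be the family of maximal members of $\mathscr B$ among those that are not rough. Singletons are not rough, so these blocks are disjoint and cover $I_n$. Each has length $\bar h$ or has a rough parent. Lemmas 1 and 2 give

$$\sum_{J\in\mathscr J}|J|^{1-p/2}\le Cn\rho_{n,p}^p,\qquad2\le p<\infty.\tag{5.9}$$

Let $X$ be the vector equal to $X_J$ on each $J\in\mathscr J$. Lemma 3 and (5.9) yield $E\|X\|_{n,p}\le C\rho_{n,p}$ for $2\le p<\infty$. This holds for $p=\infty$ too. Indeed, (5.9) with exponent $2m+2>p^*$ gives

$$E\max_{J\in\mathscr J}X_J^{2m}\le C\sum_{J\in\mathscr J}|J|^{-m}\le Ch_0^{-m}=C\rho_{n,\infty}^{2m}.$$

If $k>m$ and $2<p\le\infty$, then, since $\#S(\theta)<k$,

$$\|e\|_{n,p}\le C\tau h_2^{-1/2}(h_2/n)^{1/p}\le C(\log n/n)^{(s+1/p)/(2s+1)}.$$

The last expression is $o(\rho_{n,p})$ for $p<p^*$ and dominates $\rho_{n,p}$ for $p\ge p^*$.

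Finally, (2.3) with $J'=\{i\}$ shows that $|\tilde\theta_i-\theta_i|\le A\tau+|\varepsilon_i|$ always holds. By the Cauchy–Schwarz inequality, the complement of $\Omega$ contributes $O(n^{-1/2})$ to the risk. This proves the upper bound for $p>2$. For $p\le2$ it follows from Hölder's inequality, because $p^*>2$.

*The lower bounds.* Put $\varphi(x)=(1-x^2)_+^{m+1}$. On $[-1,1]$, the derivative $\varphi^{(j)}$, $j\le m$, equals $(1-x^2)^{m+1-j}$ times a polynomial of degree $j$. So it has at most $j$ sign changes.

A *bump of width* $w\ge n^{-1/(2s+1)}$ is a function

$$\psi(t)=\eta(nw)^{-1/2}\varphi((t-x)/w),$$

where $x$ is a design point, the support lies in $[1/4,3/4]$, and $\eta\le1$ is a positive constant. It satisfies

$$\sum_i\psi(x_i)^2\le C,\qquad\|\psi\|_{n,p}\asymp\eta(nw)^{-1/2}w^{1/p},$$

$$|\psi^{(d)}|\le C\eta,\qquad|\psi^{(m)}|\le C\eta(nw^{2m+1})^{-1/2}.$$

**LEMMA 4.** *Let $\mu_0\in C^m[0,1]$ satisfy $|\mu_0^{(d)}|\le D/4$, and let $\mu_0^{(m)}$ have at most $k-1$ sign changes. Let $\psi_1,\dots,\psi_N$ be bumps with disjoint supports and $|\psi_j^{(m)}|\le|\mu_0^{(m)}|$ everywhere. If $p=\infty$, let $N=1$. Then, for small $\eta$, the minimax risk is at least $c\|\sum_j\psi_j\|_{n,p}$.*

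PROOF OF LEMMA 4. We use Assouad's argument. All functions $\mu_0+\sum\omega_j\psi_j$ with $\omega\in\{0,1\}^N$ belong to $\mathscr H^d_{m,k,D}$. Draw $\omega$ uniformly. Given an estimator, let $\hat\omega_j$ indicate which of $\mu_0$ and $\mu_0+\psi_j$ is nearer to it on the support of $\psi_j$.

Changing $\omega_j$ moves the mean of $Y$ by a bounded Euclidean distance, so $P(\hat\omega_j\ne\omega_j)\ge c$. This settles the case $N=1$. For $p<\infty$, put

$$T=\sum_j\|\psi_j\|_{n,p}^p,\qquad Z=\sum_j\|\psi_j\|_{n,p}^p\mathbf 1(\hat\omega_j\ne\omega_j).$$

The loss is at least $Z^{1/p}/2\ge T^{1/p-1}Z/2$, and $EZ\ge cT$. □

We now give four constructions. In each of them $\gamma>0$ is a small constant, and $\eta$ is chosen small in terms of $\gamma$. Where only $\mu_0^{(s)}$ is specified, the lower derivatives vanish at $0$. Then $\sup|\mu_0^{(d)}|\le\sup|\mu_0^{(s)}|$. Recall that $\ell\le k$.

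(a) *The case $p<p^*$.* Take $\mu_0(t)=\gamma t^m$ and $N\asymp1/w$ bumps of width $w=n^{-1/(2m+1)}$. Lemma 4 gives the lower bound $cn^{-m/(2m+1)}$.

(b) *The case $p>p^*$.* Take one bump of width $w=n^{-1/(2s+1)}$, centered at a design point $x$ nearest to $1/2$. Choose an interval $[y-\kappa,y+\kappa]$ on which $\varphi^{(\ell-1)}$ has no zero, and put

$$\mu_0^{(s)}(t)=\gamma\int_{-\infty}^{y+\kappa(t-x)/w}\varphi(u)\,du.$$

Then $\mu_0^{(m)}$ has at most $\ell-1$ sign changes. On the support of the bump, $|\mu_0^{(m)}|\ge c\gamma w^{-\ell}$ and $|\psi^{(m)}|\le C\eta w^{-\ell}$. Lemma 4 gives the lower bound $cw^{s+1/p}=c\rho_{n,p}$.

(c) *The case $p=p^*$.* We spread the available variation over logarithmically many scales. Put

$$\mu_0^{(s)}(t)=\gamma\,\frac{\operatorname{arsinh}(n(t-1/2))}{\log n},$$

which is bounded by $C\gamma$. By induction, the $\ell$th derivative of $\operatorname{arsinh}u$ is $(1+u^2)^{1/2-\ell}$ times a polynomial of exact degree $\ell-1$. So $\mu_0^{(m)}$ has at most $\ell-1$ sign changes, and

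$$|\mu_0^{(m)}(1/2+y)|\ge\frac{c\gamma}{y^\ell\log n}\qquad\text{for }C/n\le y\le 1/2.$$

For each $y=2^{-j}$ with $3\le j\le c_1\log n$, define $w$ by $nw^{2m+1}=(y^\ell\log n)^2$. If $c_1$ is small, then $n^{-1/(2s+1)}\le w\le y/8$ for all these $y$. Place a number of order $y/w$ of disjoint bumps of width $w$ in $(1/2+y,1/2+2y)$. They satisfy the condition of Lemma 4.

Since $p=(2m+1)/\ell$, the contribution of each $y$ to $\|\sum\psi_j\|_{n,p}^p$ is of order

$$y(nw)^{-p/2}=n^{-mp/(2m+1)}(\log n)^{-1/\ell}.$$

The number of values of $y$ is of order $\log n$. Lemma 4 therefore gives the lower bound $c\rho_{n,p}$.

(d) *The case $k>m$.* Here $s=d$. Put $w=(\log n/n)^{1/(2s+1)}$. Take $N\asymp1/w$ functions

$$\mu_j(t)=\gamma w^s\varphi((t-y_j)/w)$$

with disjoint supports in $[1/4,3/4]$, where the $y_j$ are design points. Each $\mu_j^{(m)}$ has at most $m\le k-1$ sign changes, so $\mu_j\in\mathscr H^d_{m,k,D}$.

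The pairwise distances in $\|\cdot\|_{n,p}$ are at least $c\gamma w^{s+1/p}$. The pairwise Kullback–Leibler divergences are at most $C\gamma^2nw^{2s+1}=C\gamma^2\log n$, whereas $\log N\ge c\log n$. For small $\gamma$, Fano's lemma [see Tsybakov (2009), Chapter 2] gives the lower bound $cw^{s+1/p}$. This completes the proof of Theorem 2. □

## 6. Proof of Theorem 3

We prove (i) and (ii) together. Subtracting the same polynomial of degree at most $d$ from $Y$, $\theta$ and $\hat\theta$, we may assume that $\theta\in\Theta^0_{m,k,2D}$. By Lemma 1, we can apply Lemma 2 with $s=0$, $W=[1,n]$ and $p=2$. It shows that there are at most $Cn^{1/(2m+1)}$ rough blocks.

Call a block $J\subset[1,n]$ *good* if it is a singleton, or if $J^*\subset[1,n]$, $J$ is not rough, and $J$ is regular for both $\theta$ and $\hat\theta$. The maximal good blocks form a possibly random partition $\mathscr J$ of $[1,n]$.

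Put $g=\hat\theta-\theta$, extended by zero outside $[1,n]$. For a block of length $h$, put

$$\bar g_J=h^{-1}\sum_{i\in J^*}|g_i|,\qquad M_J=h^{-1/2}\max_{j\in J}\Big|\sum_{i\in J,\,i\le j}\varepsilon_i\Big|.$$

Let $J\in\mathscr J$ have length $h\ge2$. By (2.1), both $z_J(\theta)$ and $z_J(\hat\theta)$ are at most $C(h^{-1/2}+\bar g_J)$. Apply (2.2) to $\theta$ and to $\hat\theta$. This gives a $P\in\mathscr P$ such that the maximum modulus and the variation of $g-P$ on $J$ are at most $C(h^{-1/2}+\bar g_J)$.

The average of $|P|$ on $J$ then obeys the same bound, and by (3.5) so does its maximum. So does the variation of $P$, which has at most $m$ monotone pieces. The bound therefore holds for the maximum modulus and the variation of $g$ itself. Summation by parts yields

$$\Big|\sum_{i\in J}\varepsilon_ig_i\Big|\le CM_J(1+h^{1/2}\bar g_J).\tag{6.1}$$

For singletons (6.1) is trivial.

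At every point of $J$, the number $\bar g_J$ is at most a constant times the discrete Hardy–Littlewood maximal function of $g$. The maximal operator is bounded on $\ell_2$, so

$$\sum_{J\in\mathscr J}|J|\,\bar g_J^2\le C\sum_ig_i^2.$$

By (3.3), $\sum g_i^2\le2\sum\varepsilon_ig_i$. Summing (6.1) and using the Cauchy–Schwarz inequality, we obtain

$$\sum_ig_i^2\le C\sum_{J\in\mathscr J}(1+M_J^2).\tag{6.2}$$

The parent of a member of $\mathscr J$ is not good. Consider first all blocks in $[1,n]$ whose parent is rough or has an enlargement not contained in $[1,n]$. They form a deterministic family with $O(n^{1/(2m+1)}+\log n)$ members. By Doob's inequality $EM_J^2\le C$. So the expected contribution of this family to (6.2) is $O(n^{1/(2m+1)})$.

Every other member of $\mathscr J$ has a parent that is irregular for $\theta$ or for $\hat\theta$. If $k\le m$ there are no such members, and (i) is proved.

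If $k>m$, there are at most $C$ such members of each length. Put $q=4m+2$. We claim that, under (3.4),

$$P(M_J>t)\le Ct^{-q},\qquad t\ge1.\tag{6.3}$$

Write $\varepsilon_i=\varepsilon_i'+\varepsilon_i''$, where $\varepsilon_i'$ is the centered version of $\varepsilon_i\mathbf 1(|\varepsilon_i|\le t)$. Then $E|\varepsilon_i'|^{q+1}\le Ct$ and $E|\varepsilon_i''|^2\le Ct^{2-q}$. By the inequalities of Doob and of Marcinkiewicz and Zygmund, the corresponding normalized maxima satisfy $E(M_J')^{q+1}\le Ct$ and $E(M_J'')^2\le Ct^{2-q}$. Markov's inequality gives (6.3).

A union bound and integration now give $E\max_{|J|=h}M_J^2\le C(n/h)^{2/q}$. The expected contribution of the remaining blocks to (6.2) is therefore at most

$$C\sum_{h=2^j\le n}(n/h)^{2/q}\le Cn^{1/(2m+1)}.$$

This proves (ii).

For (iii), note that the function $\varphi(n(t-x_i))$ has the $i$th unit vector as its vector of values. Its $m$th derivative has at most $m\le k-1$ sign changes. So either feasible set is a cone containing all multiples of all unit vectors. Least squares over a cone satisfies $\sum(Y_i-\hat\theta_i)\hat\theta_i=0$. Comparison with the fit that reproduces one observation and vanishes elsewhere gives

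$$\sum_i\hat\theta_i^2=\sum_iY_i^2-\sum_i(Y_i-\hat\theta_i)^2\ge\max_i\varepsilon_i^2.$$

The assumed rate thus implies $\max_{i\le n}|\varepsilon_i|=O_P(n^{1/q})$. Hence, for some $C$ and all large $n$,

$$\big(1-P(|\varepsilon_1|>Cn^{1/q})\big)^n\ge1/2.$$

It follows that $P(|\varepsilon_1|>Cn^{1/q})\le(\log2)/n$, which gives (3.4). □
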